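\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[left=3cm,right=2cm,top=3cm,bottom=2cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Lip}{\operatorname{Lip}}
\DeclareMathOperator*{\Argmin}{Argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\textbf{The Turnover of Cardinality Constrained Portfolios:\\ A Lipschitz Carath\'eodory Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cardinality constraints are imposed on mean-variance portfolios in order to trade less, yet the algorithms that handle them are analyzed one date at a time. We determine how much a sparse portfolio must trade when it is recomputed as the return forecast changes. For any covariance matrix of $n$ assets with variances at most one, we give a convex program that replaces each long-only target portfolio by one with $O(\epsilon^{-2}\log^2n)$ assets and tracking error $\epsilon$, and that multiplies turnover by at most $O(\epsilon^{-1}\sqrt{\log n})$. This is a Lipschitz form of the approximate Carath\'eodory theorem. When $n$ is polynomial in $1/\epsilon$, the factor is optimal up to a constant among all rules, even those holding $\epsilon n^{0.99}$ assets. We also find the order of the smallest cardinality at which a finite factor is possible. Finally, we show that the loss is caused by forgetting the past: a deterministic strategy with memory needs only $O(\epsilon^{-2}\log^2(1/\epsilon))$ assets and a factor $O(\log(1/\epsilon))$, whatever the size of the market.
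\end{abstract}

\section{Introduction}
An investor who limits the number of holdings usually does so to save on trading. The standard model is the cardinality-constrained mean-variance (CCMV) problem
\begin{equation}\label{pr:ccmv}
\min_{x\in\R^n}\ f(x):=x^TAx-\tau\mu^Tx\qquad\text{subject to}\qquad e^Tx=1,\quad x\ge0\quad\text{and}\quad\|x\|_0\le k,
\end{equation}
with covariance matrix $A\succeq0$, return forecast $\mu$ and risk tolerance $\tau>0$. We scale so that $A_{ii}\le1$, and we write $\Delta$ for the simplex and $\Delta_k$ for the feasible set of (\ref{pr:ccmv}).

Mousavi and Michailidis \cite{MM} motivate (\ref{pr:ccmv}) by transaction costs. They solve it with a version of penalty decomposition \cite{LZ}, called CCMV-PD, and test the method on a rolling horizon. Their convergence theory concerns a single instance. So do the analyses of the alternating method \cite{MKS}, the exact method \cite{BC} and the recent methods with stronger stationarity guarantees \cite{MKBK,BM}. Proportional transaction costs, however, depend on the $\ell_1$ distance between \emph{consecutive} solutions, which none of these results controls. The $\ell_1$ penalty proposed for sparse and stable portfolios \cite{Brodie} does not help, since it is constant on $\Delta$. We therefore ask whether a portfolio can be sparse, nearly optimal and cheap to maintain at the same time.

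Fix $A$, and let the forecast range over the vectors $\tau\mu=2Aw+ce$ with $w\in\Delta$ and $c\in\R$. These are the forecasts for which a minimizer of $f$ under the budget constraint alone, the \emph{target} $w$, is long-only. For $x\in\Delta$ we then have
\[
f(x)-f(w)=\|x-w\|_A^2,\qquad\text{where }\|u\|_A:=\sqrt{u^TAu}.
\]
Thus a portfolio in $\Delta_k$ with tracking error $\epsilon$ solves (\ref{pr:ccmv}) globally to within $\epsilon^2$. Proposition~\ref{prop:scope} shows that stability is unattainable if $\mu$ or $A$ may vary arbitrarily.

\begin{definition}
A \emph{$k$-sparse rule with error $\epsilon$} is a map $s:\Delta\to\Delta_k$ such that $\|s(w)-w\|_A\le\epsilon$ for all $w$. Its \emph{turnover ratio} is
\[
\Lip(s):=\sup_{w\ne w'}\frac{\|s(w)-s(w')\|_1}{\|w-w'\|_1}.
\]
We set $L^*(n,k,\epsilon):=\sup_A\inf_s\Lip(s)$, with $\inf\emptyset=\infty$.
\end{definition}

Equivalently, $\Lip(s)$ is the worst ratio of the total turnover of the rule to that of the target, over all sequences of targets. Any deterministic method that returns a feasible point of (\ref{pr:ccmv}) from the current data alone defines a rule.

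Our main result, contained in Theorems~\ref{thm:upper} and~\ref{thm:lower}, is that for fixed $a\in(0,1/4)$, large $n$ and $\epsilon\le n^{-a}$,
\begin{equation}\label{eq:main}
L^*(n,k,\epsilon)=\Theta_a\!\left(\frac{\sqrt{\log n}}{\epsilon}\right)
\qquad\text{whenever}\qquad \frac{C\log^2n}{\epsilon^2}\le k\le\epsilon\,n^{1-a}.
\end{equation}
In the worst case, then, a cardinality constraint \emph{increases} turnover by a polynomial factor, and holding more assets within this range does not help. The optimal factor is attained by a single convex program. Theorem~\ref{thm:threshold} locates the cardinality below which every rule is discontinuous. Theorem~\ref{thm:memory} shows that a strategy that remembers past targets reduces the factor to $O(\log(1/\epsilon))$ and removes all dependence on $n$.

Without the requirement of stability, the problem is settled by Maurey's approximate Carath\'eodory theorem \cite{Pisier}; see \cite{Tin} for the sharp constant. The average of $k$ assets drawn from $w$ has expected squared error at most $1/k$. If the draws for different targets are coupled as in \cite{KT}, the expected turnover is at most twice that of the target. These guarantees hold on average, for targets chosen independently of the draws. A fixed realization is discontinuous and can fail on some targets, whereas a rule must serve all targets at once.

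The closest work on that requirement is in approximation theory. Discontinuity of near-best sparse approximation is shown in \cite{KKV}. The widths of \cite{DHM} and \cite{CDPW} measure approximation through continuous and Lipschitz encodings with few parameters, but the approximants there need not be sparse convex combinations. To our knowledge, neither a Lipschitz form of Maurey's theorem nor a lower bound on its constant was known.

\textbf{Notation}. We write $[n]=\{1,\dots,n\}$, $e$ for the all-ones vector, $e_j$ for the coordinate vectors, $u^+$ for the positive part and $\|\cdot\|$ for the Euclidean norm. We factor $A=V^TV$, where the columns $v_i$ of $V$ have norm at most one. Hence $\|u\|_A=\|Vu\|\le\|u\|_1$. Logarithms are natural unless a base is shown, $n\ge2$, and $c,C$ denote positive absolute constants that may change from line to line. All proofs are in the Appendix.

\section{A Lipschitz Rule for CCMV and Its Optimality}
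We first describe the rule, then analyze it, and finally show that its turnover ratio cannot be improved.

\subsection{CCMV-Lip Algorithm}
The rule replaces $A$ by a matrix of low rank, adds a small exponential bonus to each return, and uses a shifted entropy as regularizer. Given $\epsilon\in(0,1]$ and $k<n$, put
\begin{equation}\label{eq:param}
d:=\left\lceil\frac{C_0\log n}{\epsilon^2}\right\rceil,\qquad
q:=\frac{n^{-2(d+1)/k}}{24},\qquad h:=\frac1{qk},\qquad\gamma:=\frac{\epsilon^2}{48\log n},
\end{equation}
where $C_0$ is the constant of Lemma~\ref{lem:sketch}. For $t\ge0$ let
\[
\psi(t):=(t+h)\log(1+t/h)-t,\qquad\text{so that}\qquad\psi'(t)=\log(1+t/h),\quad\psi''(t)=\frac1{t+h}.
\]

\begin{algorithm}[H]
\caption{CCMV-Lip}\label{algo}
\begin{algorithmic}[1]
\STATE Draw, once, a matrix $B\in\R^{d\times n}$ with independent $N(0,A/d)$ rows.
\STATE Draw, once and independently, standard exponential variables $\xi_1,\dots,\xi_n$.
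\STATE For each target $w\in\Delta$, return
\begin{equation}\label{pr:rule}
s(w):=\Argmin_{y\in\Delta}\ \frac12\|B(y-w)\|^2+\gamma\sum_{i=1}^n\bigl(\psi(y_i)-\xi_iy_i\bigr).
\end{equation}
\end{algorithmic}
\end{algorithm}

Problem (\ref{pr:rule}) is smooth and strictly convex, and it has no cardinality constraint. Its KKT conditions say that, for some $\lambda\in\R$, the solution $y=s(w)$ satisfies
\begin{equation}\label{eq:kkt}
y_i=h\bigl(\exp(m_i^+)-1\bigr),\qquad\text{where}\qquad m:=\xi+\lambda e-\gamma^{-1}B^TB(y-w).
\end{equation}
Whatever the target, $m-\xi$ lies in one fixed subspace of dimension at most $d+1$. This is what allows the cardinality to be controlled for all targets at once.

\subsection{Analysis of CCMV-Lip Algorithm}
The first lemma is a standard property of Gaussian sketches.

\begin{lemma}\label{lem:sketch}
There is an absolute constant $C_0$ such that, with probability at least $9/10$,
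\[
\bigl|\,\|Bu\|-\|u\|_A\bigr|\le\frac\epsilon4\|u\|_1\qquad\text{for all }u\in\R^n.
\]
\end{lemma}

The second says that a shift from a low-dimensional subspace cannot leave many entries of $\xi$ positive while keeping their sum small. Its proof combines the memoryless property, as used in \cite{KV}, with a count of vertices in the style of \cite{CS}.

\begin{lemma}\label{lem:exp}
Let $\Lcal\subseteq\R^n$ be a fixed subspace of dimension at most $D\le k/2$, and let $q=n^{-2D/k}/24$. With probability at least $1-2^{-k}$, every $m\in\xi+\Lcal$ with $e^Tm^+\le qk$ has fewer than $k$ positive entries.
\end{lemma}

\begin{theorem}[Lipschitz approximate Carath\'eodory theorem]\label{thm:upper}
Let $A\succeq0$ with $A_{ii}\le1$, and suppose that $2(d+1)\le k<n$. With probability at least $3/4$, Algorithm~\ref{algo} defines a $k$-sparse rule with error $\epsilon$ such that, for all $w,w'\in\Delta$,
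\[
\|s(w)-s(w')\|_1\le34\,n^{(d+1)/k}\sqrt{\log n}\left(\frac{\|w-w'\|_A}{\epsilon}+\frac{\|w-w'\|_1}{4}\right).
\]
In particular, $L^*(n,k,\epsilon)$ is finite for $k\ge C\epsilon^{-2}\log n$, and it is $O(\epsilon^{-1}\sqrt{\log n})$ for $k\ge C\epsilon^{-2}\log^2n$.
\end{theorem}

The factor $1/\epsilon$ multiplies only the risk of the target's trade. For $k\ge C\epsilon^{-2}\log^2n$, a diversified trade with $\|w-w'\|_A\le\epsilon\|w-w'\|_1$ is amplified by only $O(\sqrt{\log n})$.

\subsection{A Comparison to Arbitrary Rules}
The next results hold for every rule, however it is computed. The first shows that stability requires more assets than Maurey's $\epsilon^{-2}$. It adapts the Borsuk--Ulam argument of \cite{DHM}.

\begin{theorem}\label{thm:threshold}
If $n\ge15k$, there is a correlation matrix for which every continuous $k$-sparse rule with error $\epsilon$ has
\[
\epsilon^2\ge c\min\left\{1,\frac{\log(n/k)}k\right\}.
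\]
\end{theorem}

For small $\epsilon$ and $k\le n^{1-a}$, Theorems~\ref{thm:upper} and~\ref{thm:threshold} therefore place the transition from infinite to finite turnover ratio at $k=\Theta_a(\epsilon^{-2}\log n)$.

Above this threshold there is a different obstruction. A rule can answer an infinitesimal purchase of asset $j$ only by trading assets that it already holds. If these are weakly correlated with asset $j$, it must trade large amounts. The rule may ignore a particular purchase, but the next lemma shows that it cannot do so on average. The proof is a Gaussian integration by parts, similar in spirit to the fingerprinting arguments of differential privacy \cite{DSSUV}.

\begin{lemma}\label{lem:stein}
Let $v_1,\dots,v_n\in\R^d$ be unit vectors, for any $d$, and let $s$ be a $k$-sparse rule for $A=V^TV$ with error $\epsilon$ and $\Lip(s)=L<\infty$. For $\beta>0$ and $g\sim N(0,I_d)$, define $w=w(g)\in\Delta$ by $w_j\propto\exp(\beta\langle g,v_j\rangle)$. Then, for every bounded measurable $p=p(g)\in\R^d$,
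\begin{equation}\label{eq:stein}
1-\E\|Vw\|^2-\frac{\epsilon\sqrt d}{\beta}\ \le\ 2L\ \E\max_{|S|\le k}\sum_{j=1}^nw_j\max_{i\in S}|\langle v_i,v_j-p\rangle|.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:lower}
The following hold.
\begin{itemize}
\item[(i)] For each $a\in(0,1)$ there are $c_a,n_a>0$ such that, if $n\ge n_a$, $\epsilon\le n^{-a}$ and $k\le\epsilon n^{1-a}$, then
\[
L^*(n,k,\epsilon)\ge c_a\frac{\sqrt{\log n}}\epsilon.
\]
\item[(ii)] There is an absolute $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$ and $n\ge(k/\epsilon)^9$, then
\[
L^*(n,k,\epsilon)\ge\frac c\epsilon\sqrt{\frac{\log n}{\log(2k)}}.
\]
\end{itemize}
\end{theorem}

Part (i) and Theorem~\ref{thm:upper} give (\ref{eq:main}). The lower bounds do not depend on singularity or on negative correlations. For a correlation matrix $A$, the correlation matrix $A'=(A+I+ee^T)/3$ has nonnegative entries and $\lambda_{\min}(A')\ge1/3$. A rule with error $\epsilon/\sqrt3$ for $A'$ has error $\epsilon$ for $A$, so the bounds carry over to $A'$.

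We close this section by explaining the choice of setting. A continuous sparse selection fails completely if it must serve all forecasts, or all covariance matrices.

\begin{proposition}\label{prop:scope}
Let $k<n$ and $R,\eta>0$.
\begin{itemize}
\item[(i)] Fix $A$. For every continuous $s:[0,R]^n\to\Delta_k$ there is a forecast $\tau\mu\in[0,R]^n$ at which $f(s(\tau\mu))$ exceeds the optimal value of (\ref{pr:ccmv}) by at least $R-\max_iA_{ii}-\eta$.
\item[(ii)] For every continuous map $A\mapsto s(A)\in\Delta_k$ there is $A\succeq0$ with $A_{ii}\le1$ and $\|s(A)-e/n\|_A\ge1-k/n-\eta$.
\end{itemize}
\end{proposition}

\section{Strategies with Memory}
A \emph{strategy} observes targets $w_0,w_1,\dots$ in turn and chooses $y_t\in\Delta$ as a function of $w_0,\dots,w_t$. We require it to be deterministic, so its guarantees also hold when the targets react to its holdings. The main difficulty is selling: the target may sell assets that the strategy does not own. A related problem, with a recourse bound that grows with the dimension, is dynamic vector balancing \cite{GGKKS}.

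We prepare for future sales by approximating the target in a stronger sense. Define compact convex sets $\Fcal_0\subseteq\Fcal_1\subseteq\dots\subseteq[0,2]^n$ by
\[
\Fcal_0:=\{e+V^Tu\mid\|u\|\le1\},\qquad
\Fcal_{j+1}:=\operatorname{conv}\{\phi\wedge t\mid\phi\in\Fcal_j,\ t\in[0,2]\},
\]
where $\phi\wedge t$ is the entrywise minimum. Let $D_j(u):=\max_{\phi\in\Fcal_j}\phi^Tu$. Each $D_j$ is sublinear, $D_j\le D_{j+1}$, and $D_0(y-w)=\|y-w\|_A$ for $y,w\in\Delta$. For integers $J,m\ge1$ put
\[
\alpha_J(m):=10\sqrt{J\log(3m)/m}.
\]
The first lemma uses the exponential moment method of \cite{GRS} for deep networks. The second shows that any trade of the target can be followed, with no extra turnover, by giving up one level.

\begin{lemma}\label{lem:sample}
For every $w\in\Delta$ there is $z\in\Delta$ with $\|z\|_0\le m$ and $D_J(z-w)\le\alpha_J(m)$.
\end{lemma}

\begin{lemma}\label{lem:repair}
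Let $y,w,w'\in\Delta$ and $0\le j<J$. There is $y'\in\Delta$ with $\|y'-y\|_1\le\|w'-w\|_1$, $\|y'\|_0\le\|y\|_0+m$ and
\[
D_j(y'-w')\le D_{j+1}(y-w)+\alpha_J(m)\|w'-w\|_1.
\]
\end{lemma}

Scheduling these repairs by the logarithmic method \cite{BS} gives part (i) below.

\begin{theorem}\label{thm:memory}
Let $\epsilon\in(0,1/2]$. For every $n$ and every $A\succeq0$ with $A_{ii}\le1$ there is a deterministic strategy such that, for all sequences of targets and all $T$,
\[
\|y_T\|_0\le k,\qquad\|y_T-w_T\|_A\le\epsilon,\qquad\sum_{t=1}^T\|y_t-y_{t-1}\|_1\le L\sum_{t=1}^T\|w_t-w_{t-1}\|_1.
\]
Either of the following choices is possible:
\begin{itemize}
\item[(i)] $k=O(\epsilon^{-2}\log^2(1/\epsilon))$ and $L=O(\log(1/\epsilon))$;
\item[(ii)] $k=O((\epsilon\eta)^{-4}\log(1/(\epsilon\eta)))$ and $L=1+\eta$, for any $\eta\in(0,1]$.
\end{itemize}
\end{theorem}

Unlike Theorem~\ref{thm:upper}, this is an existence result. We do not claim that the repairs can be computed efficiently.

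\section{Conclusion}
We studied the effect of a cardinality constraint on worst-case turnover. When the portfolio is recomputed from current data, tracking error $\epsilon$ costs a factor of order $\epsilon^{-1}\sqrt{\log n}$ in the range (\ref{eq:main}), and a convex program attains this factor. When the portfolio may depend on the past, a number of assets independent of $n$ suffices, and the factor can be brought arbitrarily close to one.

Some gaps remain. We have not determined $L^*$ for $k$ between $\epsilon^{-2}\log n$ and $\epsilon^{-2}\log^2n$, or for $k$ above $\epsilon n^{1-a}$. When $n$ is superpolynomial in $1/\epsilon$, Theorems~\ref{thm:upper} and~\ref{thm:lower}(ii) differ by a factor $\sqrt{\log k}$. An efficient version of Theorem~\ref{thm:memory} is also open.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:sketch}}
\begin{proof}
Write $B=GV/\sqrt d$, where $G$ has independent standard normal entries. The matrix deviation inequality \cite[Theorem 9.1.1]{Ver} states that, for a bounded set $K$ and a standard normal vector $g$,
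\[
\E\sup_{z\in K}\bigl|\,\|Gz\|-\sqrt d\,\|z\|\bigr|\le C\,\E\sup_{z\in K}|\langle g,z\rangle|.
\]
For $K=\{Vu\mid\|u\|_1\le1\}$, the last expectation is $\E\max_i|\langle g,v_i\rangle|\le\sqrt{2\log(2n)}$. Divide by $\sqrt d$, and apply Markov's inequality and homogeneity.
\end{proof}

\subsection{Proof of Lemma \ref{lem:exp}}
\begin{proof}
Call $I\subseteq[n]$ a basis if restriction to $I$ is a bijection from $\Lcal$ to $\R^I$. There are at most $n^D$ bases. For each, let $m^I$ be the unique point of $\xi+\Lcal$ that vanishes on $I$. Given $\xi_I$, its other entries have the form $\xi_i-b_i$ with constants $b_i$. They are therefore independent and almost surely nonzero.

Suppose that some $m\in\xi+\Lcal$ has $e^Tm^+\le qk$, and that $S=\{i\mid m_i>0\}$ has at least $k$ elements. The polyhedron
\[
\{m'\in\xi+\Lcal\mid m'_i\ge0\text{ for }i\in S,\quad m'_i\le0\text{ for }i\notin S\}
\]
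contains $m$ and contains no line. On it, $e^T(m')^+$ is linear and nonnegative, so it is minimized at a vertex. This vertex is $m^I$ for some basis $I$. Outside a null event, it follows that $e^T(m^I)^+\le qk$ and that $m^I$ has at least $k-|I|\ge r:=\lceil k/2\rceil$ positive entries.

We bound the probability of this for a fixed $I$. Condition on $\xi_I$ and on the signs of the entries of $m^I$. The positive entries remain independent. By the memoryless property, each is a standard exponential variable plus the nonnegative constant $(-b_i)^+$. The probability that the first $r$ of them sum to at most $qk$ is thus at most
\[
\frac{(qk)^r}{r!}\le\left(\frac{3qk}r\right)^r\le(6q)^{k/2}=n^{-D}2^{-k}.
\]
A union bound over the bases finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Let $\Lcal$ be spanned by $e$ and the rows of $B$. Apply Lemma~\ref{lem:exp} conditionally on $B$, with $D=d+1$. The conclusions of Lemmas~\ref{lem:sketch} and~\ref{lem:exp} and the bound $\max_i\xi_i\le5\log n$ hold together with probability at least $1-\frac1{10}-2^{-k}-n^{-4}\ge\frac34$. Fix such $B$ and $\xi$, and let $y=s(w)$.

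\emph{Cardinality.} By (\ref{eq:kkt}), $m\in\xi+\Lcal$, the support of $y$ is $\{i\mid m_i>0\}$, and $1=e^Ty\ge h\,e^Tm^+$. Hence $e^Tm^+\le qk$, and Lemma~\ref{lem:exp} gives $\|y\|_0<k$.

\emph{Error.} For $t\in[0,1]$ we have $0\le\psi(t)\le t\psi'(1)=t\log(1+qk)\le t\log n$. Comparing $y$ with the feasible point $w$ in (\ref{pr:rule}) yields
\[
\frac12\|B(y-w)\|^2\le\gamma\Bigl(\sum_i\psi(w_i)+\xi^Ty\Bigr)\le6\gamma\log n=\frac{\epsilon^2}8.
\]
By Lemma~\ref{lem:sketch}, $\|y-w\|_A\le\epsilon/2+(\epsilon/4)\|y-w\|_1\le\epsilon$.

\emph{Turnover.} Let $y'=s(w')$. Adding the variational inequalities for $y$ and $y'$ gives
\begin{align*}
\gamma\sum_i\bigl(\psi'(y_i)-\psi'(y_i')\bigr)(y_i-y_i')
&\le\langle B(w-w'),B(y-y')\rangle-\|B(y-y')\|^2\\
&\le\tfrac14\|B(w-w')\|^2.
\end{align*}
By the formula for $\psi''$, the $i$th term of the sum is at least $(y_i-y_i')^2/(y_i+y_i'+h)$. The union of the two supports has at most $2k$ elements, so the Cauchy--Schwarz inequality on this union gives
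\[
\|y-y'\|_1^2\le(2+2kh)\sum_i\frac{(y_i-y_i')^2}{y_i+y_i'+h}\le\frac{\|B(w-w')\|^2}{q\gamma},
\]
where we used $kh=1/q\ge1$. By (\ref{eq:param}), $(q\gamma)^{-1/2}\le34\,n^{(d+1)/k}\sqrt{\log n}/\epsilon$. Lemma~\ref{lem:sketch} now gives the stated inequality. The bounds on $L^*$ follow from $\|\cdot\|_A\le\|\cdot\|_1$ and from $n^{(d+1)/k}=O(1)$ for $k\ge C\epsilon^{-2}\log^2n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}
\begin{proof}
Let $m=\lfloor\log_5(n/(3k))\rfloor\ge1$ and $N=\lceil(2k+1)/m\rceil\le3k$. The unit sphere of $\R^m$ has a $\frac12$-net with at most $5^m$ points, and the convex hull of this net contains the ball of radius $\frac12$. Place one copy of the net in each block of $(\R^m)^N$. This gives at most $n$ unit vectors, and we repeat some of them to obtain $v_1,\dots,v_n$.

Their convex hull contains $\{(z_1,\dots,z_N)\mid\sum_b\|z_b\|\le\frac12\}$, and hence the Euclidean ball of radius $R=1/(2\sqrt N)$. Triangulate the hull with vertices among the $v_i$. Barycentric coordinates then give a continuous map $z\mapsto w(z)\in\Delta$ with $Vw(z)=z$.

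Let $M$ be a $2k\times n$ Vandermonde matrix with distinct nodes. Any $2k$ of its columns are independent, so $M$ is injective on $\Delta_k$. The sphere $\|z\|=R$ has dimension $Nm-1\ge2k$. Applying the Borsuk--Ulam theorem to $z\mapsto Ms(w(z))$, we find $z$ on this sphere with $s(w(z))=s(w(-z))=:y$. Then $Vy$ is within $\epsilon$ of both $z$ and $-z$. Therefore
\[
\epsilon^2\ge R^2=\frac1{4N}\ge\frac1{4(1+3k/m)},
\]
and the claim follows because $m\ge c\log(n/k)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stein}}
\begin{proof}
For $u\in\R^n$, let $x(u)\in\Delta$ have entries proportional to $\exp(u_j)$, and put $F(u)=s(x(u))$. Since $\partial_jx=x_j(e_j-x)$, the map $F$ is Lipschitz and hence differentiable almost everywhere. At a point of differentiability, with $S$ the support of $F(u)$, we have
\begin{equation}\label{eq:jac}
\sum_i|\partial_jF_i|\le2Lx_j,\qquad\sum_j\partial_jF_i=0,\qquad\partial_jF_i=0\quad\text{for }i\notin S.
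\end{equation}
The first relation follows from $\|\partial_jx\|_1\le2x_j$, and the second from $F(u+te)=F(u)$. The third holds because the nonnegative function $F_i$ is minimized at $u$.

By Fubini's theorem, for almost every $b\in\R^n$ the map $F$ is differentiable at $u=\beta V^Tg+b$ for almost every $g$. Fix such a $b$. Gaussian integration by parts and (\ref{eq:jac}) give
\begin{align*}
\E\langle g,VF(u)\rangle&=\beta\,\E\sum_{i,j}\langle v_i,v_j\rangle\,\partial_jF_i
=\beta\,\E\sum_{i,j}\langle v_i,v_j-p\rangle\,\partial_jF_i\\
&\le2\beta L\ \E\max_{|S|\le k}\sum_jx_j(u)\max_{i\in S}|\langle v_i,v_j-p\rangle|.
\end{align*}
The same integration by parts, with $x$ in place of $F$, gives
\[
\E\langle g,Vx(u)\rangle=\beta\bigl(1-\E\|Vx(u)\|^2\bigr).
\]
The two left-hand sides differ by at most $\epsilon\,\E\|g\|\le\epsilon\sqrt d$. Divide by $\beta$ and let $b\to0$ through admissible values. Dominated convergence yields (\ref{eq:stein}).
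\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
In each part we construct $V$ and then consider an arbitrary $k$-sparse rule with error $\epsilon$ and finite turnover ratio $L$.

(i) Put $\beta^2=a^2\log n/32$ and $r=\lceil1/a\rceil$. Choose a prime $P$ with
\[
\frac{\beta^2}{16\epsilon^2}\le P\le\frac{\beta^2}{8\epsilon^2}.
\]
For large $n$ we have $P\ge n^a>r$. Hence there are $n$ distinct polynomials $Q_j$ over $\mathbb F_P$ of degree at most $r$ with zero constant term. With $\chi$ a nontrivial additive character, let
\[
v_j=P^{-1/2}\bigl(\chi(Q_j(t))\bigr)_{t\in\mathbb F_P}\in\mathbb C^P=\R^{2P}.
\]
Weil's theorem \cite[Theorem 5.38]{LN} states that $|\sum_t\chi(Q(t))|\le(\deg Q-1)\sqrt P$ when $1\le\deg Q<P$. Therefore
\[
|\langle v_i,v_j\rangle|\le\nu:=r/\sqrt P\le4r\epsilon/\beta\qquad(i\ne j).
\]

Apply Lemma~\ref{lem:stein} with $d=2P$ and $p=0$. We have $\epsilon\sqrt d/\beta\le\frac12$ and $\|Vw\|^2\le\nu+\|w\|_\infty$. The sum on the right of (\ref{eq:stein}) is at most $\nu+k\|w\|_\infty$. Hence
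\begin{equation}\label{eq:coh}
(2L+1)\bigl(\nu+k\,\E\|w\|_\infty\bigr)\ge\tfrac12.
\end{equation}

Let $\bar v$ be the average of the $v_j$, and let $X_j=\beta\langle g,v_j-\bar v\rangle$, a centered normal variable of variance at most $4\beta^2$. The arithmetic-geometric mean inequality gives $w_j\le\exp(X_j)/n$. With $t=4/a$,
\[
\E\|w\|_\infty\le\frac1n\Bigl(\sum_j\E\exp(tX_j)\Bigr)^{1/t}\le n^{1/t-1}\exp(2t\beta^2)=n^{a/2-1}.
\]
Thus $k\,\E\|w\|_\infty\le\epsilon n^{-a/2}\le\epsilon/\beta$ for large $n$. Now (\ref{eq:coh}) gives $2L+1\ge\beta/((8r+2)\epsilon)$, which proves (i).

(ii) Put $\beta^2=\frac14\log n$ and $d=\lfloor\beta^2/(16\epsilon^2)\rfloor$. If $\epsilon_0$ is small, then $n$ and $d$ are large, and
\[
\frac{\epsilon\sqrt d}\beta\le\frac14,\qquad\frac{\beta^2}d\le32\epsilon^2,\qquad k^2d^4\le n^{8/9}\log^4n\le n.
\]
Draw $v_1,\dots,v_n$ independently and uniformly from $H=\{\pm d^{-1/2}\}^d$. Given $g$, let $\pi$ be the product measure on $H$ whose density $W(v)$ with respect to the uniform measure is proportional to $\exp(\beta\langle g,v\rangle)$. Let $p=p(g)$ be its mean.

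Fix $g$ with $\|g\|^2\le2d$; by Chebyshev's inequality this fails with probability at most $2/d$. With $\theta_l=\tanh(\beta g_l/\sqrt d)$, we have $\|\theta\|^2\le2\beta^2$ and
\[
\|p\|=\|\theta\|/\sqrt d\le8\epsilon,\qquad\E\,W(v_1)^2=\prod_l(1+\theta_l^2)\le\sqrt n.
\]
Put $\tilde w_j=W(v_j)/n$. Then $\|w-\tilde w\|_1=|1-e^T\tilde w|$, and the second moment bound gives
\begin{equation}\label{eq:imp}
\E_V\|w-\tilde w\|_1\le n^{-1/4},\qquad\E_V\|V\tilde w-p\|\le n^{-1/4}.
\end{equation}

For a $k$-tuple $T$ of points of $H$, let $\phi_T(v)=\max_{z\in T}|\langle z,v-p\rangle|\le2$. Under $\pi$, each $\langle z,v-p\rangle$ is subgaussian with variance proxy $1/d$, by Hoeffding's lemma. Hence $\E_\pi\phi_T\le\sqrt{2\log(2k)/d}$. There are $2^{kd}$ tuples. Symmetrization and the maximal inequality for finitely many Rademacher sums therefore give
\[
\E_V\max_T\Bigl|\sum_j\tilde w_j\phi_T(v_j)-\E_\pi\phi_T\Bigr|\le C\sqrt{\frac{kd\ \E\,W(v_1)^2}n}\le\frac C{\sqrt d}.
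\]

Combine these bounds with (\ref{eq:imp}) and average over $g$. For small $\epsilon_0$ we obtain
\[
\E_{V,g}\|Vw\|^2\le8\epsilon+2n^{-1/4}+\frac2d\le\frac1{12},
\]
\[
\E_{V,g}\max_{|S|\le k}\sum_jw_j\max_{i\in S}|\langle v_i,v_j-p\rangle|\le C\sqrt{\frac{\log(2k)}d}.
\]
By Markov's inequality, there is one $V$ for which both expectations over $g$ are at most three times these bounds. For this $V$, the left side of (\ref{eq:stein}) is at least $\frac12$. Hence $L\ge c\sqrt{d/\log(2k)}$, which proves (ii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:scope}}
\begin{proof}
Let $\sigma:[0,1]^n\to\Delta_k$ be continuous, and let $M>0$. By Brouwer's theorem, the map $u\mapsto(e-M\sigma(u))^+$ has a fixed point $u\in[0,1]^n$. At this point, $u_i=1$ where $\sigma_i(u)=0$, and $u_i=0$ where $\sigma_i(u)\ge1/M$. Thus $u^T\sigma(u)\le k/M$, while at least $n-k$ entries of $u$ equal one.

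For (i), take $\sigma(u)=s(Ru)$ and $\tau\mu=Ru$. Then $f(\sigma(u))\ge-Rk/M$, whereas $f(e_i)=A_{ii}-R$ for some $i$. For (ii), take $\sigma(u)=s(uu^T)$ and $A=uu^T$. Then $\|\sigma(u)-e/n\|_A\ge1-k/n-k/M$. In both cases it remains to choose $M$ large.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sample}}
\begin{proof}
We may assume $J\le m$, since $D_J(z-w)\le2$ always. Let $z$ be the empirical distribution of independent draws $X_1,\dots,X_m$ from $w$. With independent random signs $\sigma_i$, put
\[
Z_j=\max_{\phi\in\Fcal_j}\sum_{i=1}^m\sigma_i\phi_{X_i}.
\]
Symmetrization gives $\E D_J(z-w)\le2\,\E Z_J/m$.

Condition on the $X_i$, and let $\lambda>0$. The variable $Z_0=\sum_i\sigma_i+\|\sum_i\sigma_iv_{X_i}\|$ has mean at most $\sqrt m$, and it changes by at most $4$ when one sign changes. The bounded differences inequality gives $\E\exp(\lambda Z_0)\le\exp(\lambda\sqrt m+2\lambda^2m)$.

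The maximum defining $Z_{j+1}$ is attained at a vector $\phi\wedge t$ with $\phi\in\Fcal_j$. Restricting $t$ to the $2m+1$ multiples of $1/m$ in $[0,2]$ lowers it by at most one. For fixed $t\ge0$, the function $\kappa(x)=\min(x,t)$ is $1$-Lipschitz and vanishes at zero. For such $\kappa$, the contraction inequality \cite[(4.20)]{LT} states that
\[
\E\,G\Bigl(\sup_{u\in U}\sum_i\sigma_i\kappa(u_i)\Bigr)\le\E\,G\Bigl(\sup_{u\in U}\sum_i\sigma_iu_i\Bigr)
\]
for bounded $U\subseteq\R^m$ and convex increasing $G$. Bounding the maximum over $t$ by a sum, we obtain
\[
\E\exp(\lambda Z_{j+1})\le3m\exp(\lambda)\,\E\exp(\lambda Z_j).
\]
By induction and Jensen's inequality,
\[
\E Z_J\le J+\frac{J\log(3m)}\lambda+\sqrt m+2\lambda m.
\]
The choice $\lambda=\sqrt{J\log(3m)/m}$ gives $\E Z_J\le5\sqrt{Jm\log(3m)}$. Some realization of $z$ therefore satisfies the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:repair}}
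\begin{proof}
Assume $w'\ne w$, since otherwise $y'=y$ works. Write $w'=w-a+b$, where $a=(w-w')^+$ and $b=(w'-w)^+$ both have total mass $\delta=\frac12\|w'-w\|_1$. Let
\[
K=\{\tilde y\mid0\le\tilde y\le y,\ e^T\tilde y=1-\delta\}.
\]

Fix $\phi\in\Fcal_j$, and form $\tilde y\in K$ by removing mass $\delta$ from $y$ where $\phi$ is largest. There is $t\in[0,2]$ with $\phi\ge t$ on the removed mass and $\phi\le t$ on the rest. Since $w-a\ge0$,
\[
\phi^T\tilde y=(\phi\wedge t)^Ty-t\delta,\qquad
\phi^T(w-a)\ge(\phi\wedge t)^T(w-a)\ge(\phi\wedge t)^Tw-t\delta.
\]
Hence $\phi^T(\tilde y-w+a)\le D_{j+1}(y-w)$. The sets $K$ and $\Fcal_j$ are compact and convex. The minimax theorem therefore provides a single $\tilde y\in K$ with $D_j(\tilde y-w+a)\le D_{j+1}(y-w)$.

Apply Lemma~\ref{lem:sample} to $b/\delta$ to obtain $z$, and put $y'=\tilde y+\delta z$. Then $\|y'-y\|_1\le2\delta$ and $\|y'\|_0\le\|y\|_0+m$. Sublinearity gives $D_j(y'-w')\le D_{j+1}(y-w)+\delta\,\alpha_J(m)$.
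\end{proof}

\subsection{Proof of Theorem \ref{thm:memory}}
\begin{proof}
Join consecutive targets by segments, and parametrize the resulting path by $\ell_1$ arc length as $W(r)$, $r\ge0$. We define portfolios $Y(r)$ on a grid of mesh at most $\epsilon/2$. Each will depend only on the path up to $r$ and satisfy $\|Y(r)-W(r)\|_A\le\epsilon/2$. At each date, the strategy holds the portfolio of the last grid point reached. Its error is then at most $\epsilon$, and its turnover is at most that of $Y$ along the grid. Let $\Lambda$ denote the total turnover of the target up to date $T$.

(i) Let $J=\lceil\log_2(2/\epsilon)\rceil$ and use mesh $2^{-J}$. Choose $m=O(\epsilon^{-2}\log^2(1/\epsilon))$ with $\alpha_J(m)\le\epsilon/8$. The level of a grid point $r$ is the least $\ell\ge0$ for which $2^\ell r$ is an integer.

At level $0$, obtain $Y(r)$ from Lemma~\ref{lem:sample}. A point $r$ of level $\ell\ge1$ has a parent $\bar r=r-2^{-\ell}$ of smaller level. Obtain $Y(r)$ by applying Lemma~\ref{lem:repair} to $(Y(\bar r),W(\bar r),W(r))$, with $j=J-\ell$ and with $m_\ell=\lceil2^{-\ell}m\rceil$ new assets.

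Measure the error of a point of level $\ell$ by $D_{J-\ell}$. Since $D_j$ is nondecreasing in $j$, the error at $r$ exceeds that at its parent by at most
\[
2^{-\ell}\alpha_J(m_\ell)\le2^{-\ell/2}\alpha_J(m).
\]
A point and its ancestors have distinct levels. Summing over them gives
\[
\|Y(r)-W(r)\|_A\le4\alpha_J(m)\le\epsilon/2,\qquad\|Y(r)\|_0\le2m+J.
\]

If $r$ has level $\ell\ge1$, the preceding grid point is $\bar r$ or a descendant of $\bar r$. By Lemma~\ref{lem:repair}, its portfolio and $Y(r)$ are both within $\ell_1$ distance $2^{-\ell}$ of $Y(\bar r)$. The trade at $r$ thus has size at most $2^{1-\ell}$, and this bound is trivial at level $0$. There are at most $2^\ell\Lambda$ points of level $\ell$ in $(0,\Lambda]$. The total turnover is therefore at most $2(J+1)\Lambda$.

(ii) Let $J=\lceil4/(\epsilon\eta)\rceil$ and use mesh $\epsilon/2$. Choose $m=O(J^3\log J)$ with $\alpha_J(m)\le1/(2J)$. At $r=0$ and at every $J$th grid point after it, restart from Lemma~\ref{lem:sample}. At the $i$th point after a restart, $1\le i<J$, apply Lemma~\ref{lem:repair} to the preceding point with $j=J-i$ and $m$ new assets.

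At most $Jm$ assets are held, and the error on the grid is at most $(1+J\epsilon/2)\alpha_J(m)\le\epsilon/2$. The repairs trade at most $\Lambda$ in total. There are at most $2\Lambda/(J\epsilon)$ restarts in $(0,\Lambda]$, and each trades at most $2$. The total turnover is therefore at most $(1+\eta)\Lambda$.
\end{proof}

\end{document}
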